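# An exp(Θ(d²)) Size Threshold for the Privacy of Nearest-Neighbor Perturbation on Uniform Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *ball sanitizer* of Chawla, Dwork, McSherry, Smith and Wee moves each database point to a random position in the smallest ball around it that contains $t$ database points. They left open whether it prevents isolation when every point is perturbed. We determine how many points it can protect, up to a constant in the exponent, when $t=2$, the data are uniform on a flat $d$-dimensional torus, and the adversary has no auxiliary information. For each fixed $c>2$ there are constants $a_1,a_2>0$ such that, for large $d$, every adversary $c$-isolates with probability $2^{-\Omega(d)}$ if $d^d\le n\le e^{a_1d^2}$, while a simple adversary succeeds with probability $1-2^{-\Omega(d)}$ if $n\ge e^{a_2d^2}$.

The attack works for every fixed $t\ge2$. It also works on the uniform cube, where recursive histograms are private at every database size.

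## 1 Introduction

Chawla, Dwork, McSherry, Smith and Wee [4] ask how a census can publish useful data without letting anyone be singled out. They model respondents as points in $\mathbb R^d$ and propose to perturb each point by the radius of the crowd around it. This preserves clustering structure, but it raises a difficulty: each radius depends on other respondents, so one person's published point carries information about another. Remark 3 of [4] leaves the viability of these sanitizers open for this reason. (We use the numbering of the May 2004 draft.)

The known results approach the question from several sides.

- For a spherical perturbation with $t=2$, privacy holds when there are two points, or when only one point is perturbed [4, Theorems 7 and 9].
- For the ball sanitizer, privacy holds up to a size $2^{O(d)}$ against an adversary who must guess near a published point [4, Theorem 21].
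- Cross training takes the radii from a separate part of the data. It is private on the uniform cube for $n=2^{o(d)}$ [4, Appendix C].
- Recursive histograms are private on the uniform cube for every $n$, once the isolation parameter $c$ is a large enough constant [4, Theorem 28].
- The ball sanitizer can always be attacked with probability $\Omega((c+2)^{-d}/(d+\log n))$ [4, Theorem 20]. This guarantee is exponentially small and decreases with $n$.

One might expect perturbation of uniform data either to be safe at every size, like histograms, or to fail near $n=2^{\Theta(d)}$, where a union bound over respondents runs out. We show that on the torus, with $t=2$, it does neither. The threshold is $n=\exp(\Theta(d^2))$.

### 1.1 Our Approach

- **The attack.** The adversary searches for a rare pattern of $\Theta(d/\log d)$ published points at the vertices of a small simplex. We show that almost every occurrence has a real point close to a known location. The evidence for that point comes from the radii of other points, which is the leak anticipated in [4].
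- **Privacy.** We erase the victim together with every point whose radius depends on it, directly or indirectly, and explain the same published data by new real points. This develops the decoy argument that [4] uses for two points.

## 2 Isolation and the Ball Sanitizer

The real database (RDB) consists of independent uniform points $x_1,\dots,x_n$ in a cube or in the flat torus $\mathbb T=(\mathbb R/\mathbb Z)^d$. The torus is a finite version of the flat prior of [4, Section 7.1.1]. Distances are Euclidean, $B(p,r)$ is a closed ball, and logarithms are natural.

The *$t$-radius* $\tau_i$ is the least $r$ such that $B(x_i,r)$ contains $t$ real points, counting $x_i$. For $t=2$ it is the distance to the nearest neighbor. The sanitizer BSan publishes points $y_i$ chosen independently and uniformly from $B(x_i,\tau_i)$.

An *isolator* knows the distribution, sees $y_1,\dots,y_n$, and outputs one point $q$. It receives no auxiliary information.

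**Definition** ([4]). The point $q$ *$c$-isolates* $x_i$ if $B(q,c|q-x_i|)$ contains fewer than $t$ real points. The isolator *succeeds* if $q$ $c$-isolates some real point.

## 3 Summary of Results

### 3.1 Privacy

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for all large $d$. Let $t=2$, $c\ge2$ and $d^d\le n\le e^{d^3}$, and let the RDB be uniform on $\mathbb T$. Every isolator, with no limit on its running time, succeeds against* BSan *with probability at most*
$$\frac1n+\frac{n^{C/d}}{(c-1)^d}.$$

A union bound over respondents would cost a factor $n$. The theorem pays only $n^{C/d}$. The assumption $n\ge d^d$ keeps the perturbation balls from wrapping around the torus.

### 3.2 A Matching Attack

**Theorem 2.** *Fix $c>1$ and $t\ge2$. There is a constant $a_2=O(tc^2\log 2c)$ such that the following holds for all large $d$ and all $n\ge e^{a_2d^2}$. If the RDB is uniform on $\mathbb T$ or on $[-1,1]^d$, then an isolator running in time polynomial in $n$ succeeds against* BSan *with probability at least $1-e^{-d}$.*

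Taking $a_1=\log(c-1)/(2C)$ in Theorem 1 gives the threshold.

**Corollary 3.** *Fix $c>2$, let $t=2$, and let $d$ be large. For uniform data on $\mathbb T$, the best success probability against* BSan *is at most $2(c-1)^{-d/2}$ when $d^d\le n\le e^{a_1d^2}$, and at least $1-e^{-d}$ when $n\ge e^{a_2d^2}$.*

**Remark.** The breach is caused by the release. On $\mathbb T$, a point $q$ chosen without seeing it succeeds with probability at most $tc^{-d}$ for large $d$. To see this, condition on the distance from $q$ to its $t$-th nearest real point. The $t-1$ nearer points are then uniform in a ball.

## 4 Related Work

The closest later work is by Chawla, Dwork, McSherry and Talwar [5], who extend the histogram guarantees to other distributions. They do not analyze perturbation. We know of no earlier attack on BSan that succeeds with constant probability on uniform high-dimensional data, and no privacy guarantee for it beyond size $2^{O(d)}$.

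Dwork and Naor [7] prove a general impossibility theorem using specially constructed auxiliary information. Cohen [6] exploits the data-dependent choices of $k$-anonymizers. Our attack also exploits data-dependent choices, but for a different mechanism and on uniform data. Cairney-Leeming, Bombari and Mondelli [3] find a reconstruction threshold in the privacy budget of differentially private mechanisms. Our threshold is in the size of the database.

Our forest estimates use the familiar monotonicity of distances along nearest-neighbor chains; see Häggström and Meester [8]. The other outside tools are the Mecke formula [9], Poisson approximation [1], and a moment inequality from [2].

## 5 Two Proof Sketches

Complete proofs are in the appendices. Here we scale so that a typical nearest-neighbor distance is 1.

### 5.1 Sketch of the Privacy Proof

Fix the published data and compare an explanation in which $q$ isolates with the explanations obtained by erasing and reinserting points. Forcing the victim close to $q$ costs about $(c-1)^{-d}$ in likelihood. The erased points form trees in the nearest-neighbor graph, and we show that ordinary trees have bounded total weight.

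Only *special* vertices can compensate for this cost. These arise when a published point is within $d^{-1/4}$ of a real one. Each contributes a factor $d^{O(1)}$ but has probability $d^{-\Omega(d)}$. Hence no victim is connected to more than $O(\log n/(d\log d))$ of them, and together they contribute $n^{O(1/d)}$.

### 5.2 Sketch of the Attack

Let $\rho=\sqrt{\log d/d}$, and suppose that published points appear near $q+\rho e_1,\dots,q+\rho e_K$. One explanation is a real point $p$ near $q$ that sets the radii of many distant points, all of which land near $q$. Each such distant point has likelihood about $d^{7/8}$ if $p=q$. Its likelihood is smaller by a factor $d^{\Omega(1)}$ if $|p-q|=\Omega(\rho)$.

Placing $p$ near $q$ costs only $2^{-O(d)}$, because $p$ and its crowd can supply some of the observed points themselves. So $K=\Theta(d/\log d)$ observations locate $p$. The pattern has probability $d^{-O(dK)}=e^{-O(d^2)}$.

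## 6 Summary and Future Work

On uniform data without a boundary, the ball sanitizer with $t=2$ protects databases far beyond exponential size, but only up to $\exp(\Theta(d^2))$. The attack is a limit on possible privacy theorems. The sizes it needs are not practical.

Three questions remain. The two constants in the exponent grow like $\log c$ and $c^2\log c$, and we do not know the true dependence. Our privacy proof needs $t=2$, since it relies on the small trees of the nearest-neighbor graph. Finally, we have not treated the sphere and Gaussian sanitizers of [4].

## A Preliminaries

Throughout, $d$ is large and ties of probability zero are ignored. Rescale length and volume so that a ball of radius $r$ has measure $r^d$ and the whole space has measure $n$. For $n\ge d^d$ the side length is then at least $2\sqrt d$, so balls of radius 10 in the torus are Euclidean. Put
$$U=d^8,\qquad R=U^{1/d}=1+o(1),\qquad r_0=e^{-U/d}.$$

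Let $\kappa_i$ be the density of $y_i$ given the real points. When $r_0\le\tau_i\le R$,
$$\kappa_i=\frac{\mathbf 1[|x_i-y_i|\le\tau_i]}{\tau_i^d}\le g(|x_i-y_i|),\qquad g(r):=\frac{\mathbf 1[r\le R]}{\max(r,r_0)^d}.\tag{1}$$
The bound $g$ involves no other point, and
$$L:=\int g(|x|)\,dx=1+U+\log U\le2d^8.$$

**Fact 4.**

(a) *For a uniform unit vector $\xi$ and $s\ge0$, $\Pr[\xi_1\ge s]\le e^{-ds^2/2}$. For bounded $a\ge0$, $\Pr[\xi_1\ge a\sqrt{\log d/d}]=d^{-a^2/2+o(1)}$.*

(b) *Two balls of radius $r$ with centers at least $\ell$ apart intersect in measure at most $r^de^{-d\ell^2/8r^2}$.*

(c) *If $|y-p|\ge\ell\ge4/d$ and $r\le2$, then*
$$\int_{B(p,r)}\frac{\mathbf 1[|x-y|\le|x-p|]}{|x-p|^d}\,dx\le d\log d\cdot e^{-d\ell^2/8r^2}.$$

*Proof.* Part (a) consists of the standard spherical cap estimates. In (b), a nonempty intersection lies in a ball of radius $\sqrt{r^2-\ell^2/4}$. For (c), write $x=p+s\xi$. The indicator requires $s\ge\ell/2$ and requires the component of $\xi$ toward $y$ to be at least $\ell/2s$. Apply (a) and integrate against the radial measure $(d/s)\,ds$. □

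## B Proof of Privacy

In this appendix the hypotheses of Theorem 1 hold, and
$$\theta=d^{-1/4},\qquad\Delta=d^{17},\qquad M=e^{d^{1/4}},\qquad\beta=1.03.$$
For the analysis, *mark* each index independently with probability $1/d$. The *record* of $i$ consists of $x_i,y_i,\tau_i$ and its mark. All records are functions of $n$ independent *inputs*. The $i$-th input consists of $x_i$, the vector $(y_i-x_i)/\tau_i$, and the mark.

### B.1 Tame Databases

Call the database *tame* if:

1. every ball of radius $R$ contains between 2 and $\Delta$ real points, and no two real points are within $r_0$;
2. every ball of radius $R$ contains at most $\Delta$ published points.

**Lemma 5.** *The database is tame with probability at least $1-e^{-U/4}$.*

*Proof.* Take an $(R/d)$-net with at most $n(2d)^d$ points. Every ball of radius $R$ lies between balls of measures $U/3$ and $3U$ centered at a net point. Binomial tail bounds handle the counts of real points. The expected number of pairs within $r_0$ is at most $ne^{-U}$.

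By (1), the probability that condition 1 holds and a given ball of measure $3U$ receives $\Delta$ published points is at most $\binom n\Delta(3UL/n)^\Delta\le2^{-\Delta}$. Take a union bound over the net. □

### B.2 Four Local Averages

The following definitions apply to any finite set of records.

For $0\le u\le U$, let $A(x,u)=0$ if $u\ge1/d$ and some unmarked record with $x_j\in B(x,R)$ satisfies
$$|x-x_j|<\max(u^{1/d},|x_j-y_j|).$$
Otherwise let $A(x,u)=1$. If $x$ is a further real point of the database, with radius $u^{1/d}$, then necessarily $A(x,u)=1$.

Let $s(x)$ be the distance from $x$ to the nearest real point, and define
$$\Lambda(x)=\prod_{j:\,|x-x_j|<\min(\tau_j,R)}\mathbf 1[|x_j-y_j|\le|x-x_j|]\,\frac{\tau_j^d}{|x-x_j|^d},$$
$$G(x,p)=\frac{\mathbf 1[|x-p|\le s(x)\le R]}{s(x)^d}\,\Lambda(x).$$
When $s(x)$ and all radii are at most $R$, inserting a real point $x$ with published point $p$ multiplies $\prod_j\kappa_j$ by exactly $G(x,p)$.

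Both $A$ and $G$ depend only on records with $x_j\in B(x,R)$. Write $A_p$ and $G_p$ for their values after discarding the records with $|x_j-p|<\theta$. For the random database, put $f(u)=\Pr[A(0,u)=1]$.

**Lemma 6.** $\int_0^Uf(u)\,du\le0.95$.

*Proof.* Let $v$ be the measure of the largest ball about 0 with no unmarked real point. Then $\mathbb Ev\le(1-1/d)^{-1}$ and $\int A(0,u)\,du\le v+1/d$.

The integral is at most $1/d$ if $v\le d$ and the nearest unmarked point satisfies $|x_j-y_j|>|x_j|$. Consider an unmarked point with $|x_j|^d=u\le d$. Suppose no other real point lies in $B(0,|x_j|)$ or in the ball of measure $2u$ about $x_j$. Then $v=u$, and the displayed inequality for $x_j$ has probability at least $1/2$. We may therefore subtract
$$\frac{1-1/d}2\int_0^du\,(1-3u/n)^{n-1}\,du=\frac1{18}-o(1).$$
This gives $\int f\le17/18+o(1)$. □

Define
$$\varphi(a)=\Big(0.99-\beta\int_a^Uf\Big)^{-1}.$$
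Then $1<\varphi<100$, and differentiation gives
$$\log\varphi(a)=\log(1/0.99)+\beta\int_a^Uf\varphi.\tag{2}$$

Let $\psi_a(u)=\varphi(u)\mathbf 1[u\ge a]$. Let $N_p(x)$ count the marked $j$ with $|y_j-p|\ge\theta$ and $|y_j-x|\le|x-p|$. In the following integrals, $x$ ranges over $B(p,R)$ and $u=|x-p|^d$:
$$\begin{aligned}
\Phi_1^a(p)&=\int\psi_a(u)A_p(x,u)\,dx,&
\Phi_2^a(p)&=d\int\psi_a(u)A_p(x,u)\frac{N_p(x)}u\,dx,\\
\Phi_3^a(p)&=\int\!\!\int_u^U\psi_a(v)A_p(x,v)\frac{dv}v\,dx,&
\Phi_4(p)&=\int\min(G_p(x,p),M)\,dx.
\end{aligned}$$
We use $\Phi_1$ to count trees before the data are published, $\Phi_2$ to count them afterward, and $\Phi_4$ to reinsert points. The quantity $\Phi_3$ serves only to compute the mean of $\Phi_2$.

**Lemma 7.** *Adding or removing one record changes each of these averages by at most $\eta=e^{-\sqrt d/10}$. For $\Phi_2$ we assume that both sets of records satisfy condition 2 of tameness.*

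*Proof.* A real point $x_j$ matters only if $|x_j-p|\ge\theta$, and only for $x\in B(p,R)\cap B(x_j,R)$. By Fact 4(b), this region has measure at most $Ue^{-\sqrt d/9}$. The integrand changes there by at most $M$, because $A_p$ is constant for $u<1/d$. A contribution to $N_p$ changes $\Phi_2$ by at most $d^{O(1)}e^{-\sqrt d/9}$, by Fact 4(c). □

**Lemma 8.** *With probability at least $1-n^{-3}$, the database is tame and, uniformly in $i$ and $a\in[0,U]$,*
$$\Phi_1^a(x_i),\ \Phi_2^a(x_i)\le\int_a^Uf\varphi+o(1),\qquad\Phi_4(y_i)\ge1-o(1).$$

We call such a database *regular*.

*Proof.* **Step 1: a fixed center.** We use the following form of [2, Theorem 2]. Let $Z$ be a function of independent inputs, and let $Z_i$ be its value when input $i$ is replaced by an independent copy. For $\nu\ge2$,
$$\|(Z-\mathbb EZ)_+\|_\nu^2\le3\nu\,\Big\|\sum_i(Z-Z_i)_+^2\Big\|_{\nu/2}.\tag{3}$$
The conditional expectation in [2] has been removed by Jensen's inequality.

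Let $Z$ be $\Phi_1^a(p)$, $\Phi_2^a(p)$, $\Phi_3^a(p)$ or $-\Phi_4(p)$. Except with probability $(n+2)e^{-U/4}$, the original database, the database of copies, and all $n$ one-input replacements are tame. Assume this.

Replacing input $i$ alters record $j$ only if $x_j$ is within $R$ of the old or new $x_i$. Thus $|Z-Z_i|\le4\Delta\eta$.

Now fix $x$. The integrand of $Z$ at $x$ can decrease only if the new $x_i$ lies in $B(x,R)$, or if an altered record originally had its real or published point there. (A published point moving into the ball can only increase the integrand.) This allows at most $5\Delta^2$ values of $i$.

On tame databases the absolute value of each integrand is bounded by a fixed function with integral at most $Md^{O(1)}$. For $\Phi_2$, this uses $N_p(x)=0$ when $|x-p|<\theta/2$. Hence $\sum_i(Z-Z_i)_+\le Md^{O(1)}$, and
$$\sum_i(Z-Z_i)_+^2\le e^{-\sqrt d/11}.$$

Always $|Z|\le n^2$, so the sum is at most $n^5$ on the exceptional event. With $\nu=d^4$, that event contributes at most $\exp(O(d^7)-d^8/4)$ to the $(\nu/2)$-th moment. Inequality (3) and Markov's inequality give
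$$\Pr[Z>\mathbb EZ+1/d]\le e^{-d^4}.\tag{4}$$

**Step 2: centers in the database.** By translation invariance, $\mathbb EZ$ does not depend on $p$. Condition on the database with input $i$ replaced. By (1), the laws of the original $x_i$ and $y_i$, restricted to tameness, have densities at most $L/n$. So (4) applies at either center, in the replaced database, at the cost of a factor $L$. Undoing the replacement changes $Z$ by at most $4\Delta\eta$.

A union bound shows that, with probability at least $1-n^{-3}$, the database is tame and
$$Z\le\mathbb EZ+2/d\tag{5}$$
for all four choices of $Z$, all centers $x_i,y_i$, and all $a\in[0,U]$ that are multiples of $1/d$.

**Step 3: the means.** A fixed ball $B(p,\theta)$ contains a real point with probability at most $\theta^d$. Replacing $A_p,G_p$ by $A,G$ therefore changes each mean by $o(1)$. Fubini's theorem gives
$$\mathbb E\Phi_1^a=\int_a^Uf\varphi+o(1),\qquad\mathbb E\Phi_3^a=\int_a^Uf\varphi+o(1).$$

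For $\Phi_2$, average over $p\in\mathbb T$, drop the condition $|y_j-p|\ge\theta$, and integrate over $p$ first. Since $A\le A_{y_j}$, we obtain
$$\mathbb E\Phi_2^a\le\frac dn\,\mathbb E\sum_{j\text{ marked}}\Phi_3^a(y_j)+o(1)\le\int_a^Uf\varphi+o(1).$$
The last step uses (5), the bound $\Phi_3\le100U$, and the expected number $n/d$ of marks.

For $\Phi_4$, fix $x$. Let $\mathcal E$ be the event that condition 1 of tameness holds, $s(x)^d\ge1/d$, and at most $d^{1/8}$ indices satisfy $|x-x_j|<\tau_j$. The number of such indices has mean 1: regard $x$ as one of $n+1$ exchangeable points, each with one nearest neighbor. Thus $\Pr[\mathcal E]=1-o(1)$.

The event $\mathcal E$ depends only on the real points. On it, $G\le d(dU)^{d^{1/8}}\le M$, and the factors of $\Lambda(x)$ are conditionally independent with mean 1. Translation invariance lets us integrate over $p$ in place of $x$, so
$$\mathbb E\Phi_4\ge\mathbb E[\mathbf 1_{\mathcal E}\Lambda(x)]-o(1)=1-o(1).$$

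Combine these means with (5). Monotonicity in $a$ extends the bounds to all $a$, with error at most $100/d$. □

By Lemma 7 and (2), a regular database satisfies
$$\beta\Phi_k^a(x_i)\le\log\varphi(a)\qquad(k=1,2;\ 0\le a\le U)\tag{6}$$
even after $d^{O(1)}$ records are deleted or marked.

### B.3 Counting Forests

Consider finite rooted trees whose vertices carry states in a measure space. An edge from a parent in state $s$ to a child in state $s'$ has weight $\beta w(s,s')$ and *level* $u(s,s')\in[0,U]$. Levels must be nondecreasing away from the root.

To obtain the *total weight*, multiply the edge weights, integrate over states, and sum over ordered tree shapes, with a factor $1/m!$ for each vertex with $m$ children.

A *$(k,N)$-forest* is a sequence of $k+1$ such trees with at most $N$ vertices in all. Each root after the first is attached to a vertex of an earlier tree. The first root has a weight with integral at most $w_0$. Each later root has a weight with integral at most $w_1$, whatever the state of the vertex to which it is attached.

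**Lemma 9.** *Suppose that for all $s$ and $a$,*
$$\beta\int w(s,s')\,\psi_a(u(s,s'))\,ds'\le\log\varphi(a).$$
*Then the total weight of $(k,N)$-forests is at most $100w_0(100Nw_1)^k$.*

*Proof.* We claim that trees of depth at most $h$, with a given root state and all levels at least $a$, have total edge weight at most $\varphi(a)$. This is clear for $h=0$. For the inductive step, summing over the number of children of the root gives at most $\exp(\beta\int w\psi_a)\le\varphi(a)$.

Letting $h\to\infty$, each tree contributes at most 100. Integrate the trees from last to first, with at most $N$ choices for each attachment. □

### B.4 The Points to Be Erased

The *in-tree* of $i$ is the set of indices whose chain of nearest neighbors reaches $i$, including $i$ itself. The *parent* of a non-root vertex is its nearest neighbor. Edge lengths are nondecreasing away from the root. Deleting a union of in-trees leaves every remaining radius unchanged.

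Define $T(i)$ as follows. Start with the in-tree of $i$. While some $z$ outside the current set satisfies $|x_z-y_j|<\theta$ for some $j$ inside it, take the least such $z$ and add its in-tree, omitting vertices already present.

Each such $z$ is called *special*. A non-root vertex $j$ is also special if $y_j$ is at distance less than $\theta$ from its parent's real point. Cutting at the $k$ special vertices turns $T(i)$ into a $(k,|T(i)|)$-forest, whose levels are $d$-th powers of edge lengths. The construction ignores marks. Put
$$k_0=\left\lceil\frac{15\log n}{d\log d}\right\rceil\le d^2.$$

**Lemma 10.** *With probability at least $1-1/n$, the database is regular and every $T(i)$ has at most $d^7$ vertices, of which at most $k_0$ are special.*

*Proof.* We count unions $T$ of in-trees in regular databases, separately for each size $m=d^{O(1)}$. Condition on the inputs outside $T$. If $T$ is a union of in-trees, these inputs alone determine the outside records.

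Give vertex $j\in T$ the state $(x_j,y_j)$. The states have density $n^{-m}\prod_{j\in T}\kappa_j$. The choice of $T$ contributes $\binom nm\le n^m/m!$, and the factor $1/m!$ turns the sum over labelled forests into the total weight defined above.

For a parent at $p$ and a child in state $(x,y)$, set $u=|x-p|^d$ and
$$w=A_p(x,u)\,\mathbf 1[|x-y|\le|x-p|\le R]/u,$$
using the outside records. Set $w=0$ if $p$ violates (6) for $\Phi_1$ computed from those records. Lemma 9 applies, and $w$ equals the child's $\kappa$ in every configuration being counted. By (1), we may take $w_0=nL$.

First suppose some in-tree has more than $d^4$ vertices. A smallest such in-tree has at most $3\Delta d^4$ vertices. Indeed, removing its root, together with the root's partner if the two are mutual nearest neighbors, leaves at most $2\Delta$ smaller in-trees. Treat it as a single uncut tree. Lemma 9 includes a factor $\beta$ per edge, so the probability is at most
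$$\sum_{m>d^4}100nL\beta^{1-m}\le n^{-3}.$$

Now assume that all in-trees have at most $d^4$ vertices. Stop the construction of $T(i)$ as soon as it has more than $k_0$ special vertices. Whether or not it is stopped, it has at most $(k_0+2)d^4\le d^7$ vertices.

A special vertex has its real or published point in a prescribed ball of radius $\theta$. By (1), we may take $w_1=2\theta^dL$. The probability that some construction is stopped is thus at most
$$d^7\sum_{k>k_0}100nL\,(200d^7\theta^dL)^k\le d^{O(1)}\,n\,d^{-dk_0/5}\le d^{O(1)}n^{-2}.\qquad\square$$

For fixed published points and a set $S$ of indices, let $W_S(x_S)=\prod_{j\in S}\kappa_j$, with radii computed within $S$. Write $W=W_{[n]}$.

**Lemma 11.** *On the event of Lemma 10, every $T=T(i)$ satisfies*
$$W_{T^c}(x_{T^c})\le\beta^{|T|}\int W(x_{T^c},x_T^*)\,dx_T^*.\tag{7}$$

*Proof.* Reinsert the indices of $T$ one at a time, keeping each new real point at distance at least $\theta$ from all $y_j$, $j\in T$. The points of $T^c$ already have this property, by the definition of $T$.

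At every stage all radii are at most $R$, and the records differ from the original ones in $d^{O(1)}$ places. By Lemmas 7 and 8, the next index $j$ has $\Phi_4(y_j)\ge1-o(1)$. No real point is within $\theta$ of $y_j$, so $G_{y_j}=G$.

Excluding the forbidden positions removes at most $M|T|\theta^d=o(1)$ from this integral. Each insertion therefore multiplies the integrated likelihood by at least $1-o(1)\ge1/\beta$. □

### B.5 Proof of Theorem 1

We may assume that the isolator is a deterministic function $q(y)$. When it succeeds, let $i$ be the least isolated index, let $T=T(i)$, and let $H$ be the union of $T$ and the marked set.

On the event of Lemma 10, success makes $(x,y,H)$ *admissible*. By this we mean:

- the database is tame and the isolator succeeds;
- $T\subseteq H$ satisfies the size bounds of Lemma 10 and inequality (7);
- inequality (6) holds for $\Phi_2$ at all real points of $T$, with $H$ as the marked set.

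The joint density of $(x,y)$ is $n^{-n}W$. Let $\pi(H)=d^{-|H|}(1-1/d)^{n-|H|}$. Given $(x,y)$, a particular $H\supseteq T$ arises with probability $\pi(H)d^{|T|}$. Consequently
$$\Pr[\text{success}]\le\frac1n+\sum_H\pi(H)\sum_{T\subseteq H}d^{|T|}\iint n^{-n}W\,\mathbf 1[\text{admissible with set }T]\,dx\,dy.\tag{8}$$

Fix $y$, $H$ and $x_{H^c}$, where $y$ satisfies condition 2 of tameness. These data determine $A_p$ and $\Phi_2$. On admissible configurations, $W=W_{T^c}\prod_{j\in T}\kappa_j$. We bound $\prod_{j\in T}(\beta d\,\kappa_j)$ by a forest weight, now with states $(x,j)\in\mathbb T\times H$.

**Ordinary vertices.** For a parent at $p$ and $u=|x-p|^d$, take
$$w=d\,A_p(x,u)\,\mathbf 1[|y_j-p|\ge\theta]\,\mathbf 1[|x-y_j|\le|x-p|\le R]/u.$$
Set $w=0$ if $p$ violates (6) for $\Phi_2$. The hypothesis of Lemma 9 then holds.

**Special vertices.** Use (1). At most $\Delta$ indices have their published point within $\theta$ of a given parent, and they contribute at most $\Delta L$. A vertex whose real point is within $\theta$ of a given $y_l$ contributes
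$$\sum_j\int_{B(y_l,\theta)}g(|x-y_j|)\,dx\le\Delta+\Delta L,$$
by separating the cases $|x-y_j|\ge\theta$ and $|x-y_j|<\theta$. Thus $w_1=d^{O(1)}$.

**The victim.** Isolation gives $\tau_i\ge(c-1)|x_i-q|$. Therefore
$$\kappa_i\le\mathbf 1[|x_i-y_i|\le R]\;g\big((c-1)|x_i-q|\big).$$
Summing over the index and integrating gives $w_0\le\beta d\Delta L\,(c-1)^{-d}$.

Let $F_T$ be the total weight of the $(k,d^7)$-forests, $k\le k_0$, that use each index of $T$ exactly once and no other index. It depends only on $(y,H,x_{H^c})$. By Lemma 9,
$$\sum_{T\subseteq H}F_T\le d^{O(k_0)}(c-1)^{-d}\le n^{C/d}(c-1)^{-d}.$$
By (7), for every $x_{T^c}$,
$$d^{|T|}\int W\,\mathbf 1[\text{admissible with set }T]\,dx_T\le F_T\int W(x_{T^c},x_T^*)\,dx_T^*.$$
Integrate over $x_{H\setminus T}$. The right side becomes $F_T\int W\,dx_H$, and this integral does not depend on $T$. Sum over $T$ and substitute in (8). Since $n^{-n}W$ and $\pi$ each have total mass 1, the theorem follows. □

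## C Proof of the Attack

Fix $c>1$ and $t\ge2$. Asymptotic notation in this appendix may depend on them. Put
$$b=\frac1{c+3},\qquad\delta=\frac{b^2}{200},\qquad\lambda=\frac t\delta\log\frac3\delta,\qquad K=\left\lceil\frac{\lambda d}{\log d}\right\rceil,\qquad\rho=\sqrt{\frac{\log d}d}.$$
Then $t<K\le d$ and
$$d^{\delta K}\ge(3/\delta)^{td}\ge e^{2d}.\tag{9}$$

### C.1 The Pattern

A site $q$ *shows the pattern* if each of the disjoint balls
$$B_i=B(q+\rho e_i,\,d^{-2}),\qquad1\le i\le K,$$
contains a published point.

Suppose a published point in some $B_i$ comes from a real point $x$ with $|x-q|\le b\rho$. Its $t$-radius is at least $(1-b)\rho-d^{-2}>(c+1)b\rho$. The ball $B(q,c|q-x|)$ lies inside $B(x,(c+1)b\rho)$ and so contains fewer than $t$ real points. Thus $q$ isolates $x$, as in [4, Lemma 15].

Call the site *tame* if every ball of radius $R$ centered in $B(q,5)$ contains at least $t$ real points, and no two real points of $B(q,7)$ are within $r_0$.

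At a tame site, a real point $x$ with $|x-q|\ge4$ cannot be published in $B(q,1)$. To see this, use the ball of radius $R$ centered at distance 3 from $q$ toward $x$. It shows that the $t$-radius of $x$ is at most $|x-q|-3+R$. The real points in $B(q,4)$ have radii in $[r_0,R]$, determined within $B(q,7)$.

Call the site *misleading* if it is tame and there are real points $x_1,\dots,x_K$, all outside $B(q,b\rho)$, with $y_i\in B_i$. This event depends only on the real points in $B(q,10)$ and their sanitization coins. A tame site that shows the pattern and is not misleading isolates a real point.

We first take the real points to be a unit-intensity Poisson process on $\mathbb R^d$, with $q=0$. The net argument of Lemma 5 shows that the site is tame except with probability $e^{-U/4}$.

We use the Mecke formula [9, Chapter 4]. It says that the expectation of a sum over ordered tuples of distinct Poisson points is obtained by integrating over the tuple and adjoining an independent Poisson process. We call that process the *background*. Let $V=d^{-2dK}$, the measure of $\prod_iB_i$.

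### C.2 The Pattern Occurs

**Lemma 12.** *There is an event, determined by the real points in $B(0,10)$ and their coins, that forces the pattern and has probability at least $Vd^{K(7/8-6\delta)}$.*

*Proof.* Fix $y_i\in B_i$. We integrate $\prod_i\kappa_i$ over an explicit set of positions.

**The first $t$ points.** Put $x_1,\dots,x_{t-1}$ in $B(0,\delta\rho)$ and $x_t$ in $B(2\rho e_t,\delta\rho)$. All other points will be at distance at least $1/2$ from these. Their $t$-radii therefore lie in $[(2-2\delta)\rho,(2+2\delta)\rho]$, while $|x_i-y_i|\le(1+\delta)\rho+d^{-2}$. Their integral is at least $(\delta/3)^{td}$.

**The remaining points.** For $i>t$, in order, write $x_i=x_1+r\xi$, where $|\xi|=1$ and $1-2/\log d\le r\le1-1/\log d$. Require:

1. $|x_i-y_i|\le r$;
2. $|x_i-x_t|>r$;
3. $\langle\xi,x_1-x_j\rangle\le\rho|x_1-x_j|$ for $1<j<t$;
4. $|x_i-x_j|>1$ for $t<j<i$.

By Fact 4(a), a uniform $\xi$ satisfies the first condition with probability at least $d^{-(1+\delta)^2/8-o(1)}$. The others fail with probabilities at most $d^{-(1-\delta)^2/2}$, $td^{-1/2}$ and $Ke^{-d/32}$. For the last, it suffices that the directions have inner product at most $1/4$. So all four conditions hold with probability at least $d^{-(1+\delta)^2/8-o(1)}$.

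Require also that the background avoid $B(0,1)$ and every $B(x_i,1)$. This has probability at least $e^{-K-1}$.

For $i>t$, the only other points that can be closer to $x_i$ than $x_1$ are $x_2,\dots,x_{t-1}$. Together with condition 3, this gives
$$r\le\tau_i\le\sqrt{r^2+5\delta\rho^2}<1.$$
Hence $\kappa_i\ge r^{-d}d^{-3\delta}$. The radial integral is at least $d/\log d$, so each $i>t$ contributes at least
$$d^{1-(1+\delta)^2/8-3\delta-o(1)}\ge d^{7/8-4\delta}.$$

At most one tuple can satisfy these requirements. It must consist of all real points in $B(0,1)$, ordered by the balls $B_i$. The Mecke formula therefore gives probability at least
$$Ve^{-K-1}(\delta/3)^{td}d^{(K-t)(7/8-4\delta)}.$$
Now apply (9). □

### C.3 The Pattern Rarely Misleads

**Lemma 13.** *The site is misleading with probability at most $Vd^{K(7/8-8\delta)}$.*

*Proof.* By the Mecke formula, it suffices to show, for fixed $y_i\in B_i$, that
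$$I:=\mathbb E\int\mathbf 1[\text{tame, and all }|x_i|>b\rho]\prod_{i=1}^K\kappa_i\,dx_1\cdots dx_K\le d^{K(7/8-8\delta)}.$$

Call $x_1,\dots,x_K$ *vertices*. The *parent* $p_i$ of $x_i$ is the real point at distance $\tau_i$ from it. It is another vertex or a background point. Put $\zeta=(\log d)/\sqrt d$. Call a vertex *inner* if it lies in $B(0,\zeta)$, and let $J$ be the number of inner vertices.

We may replace any $\kappa_i$ by the bound (1). This removes its dependence on its parent and gives integral $L$. Note that $L^K=e^{O(d)}$. Whenever the remaining dependencies have no cycle, we integrate children before parents.

**Case 1: the background meets $B(0,3\zeta)$.** The contribution is at most $L^K(3\zeta)^d\le1$.

**Case 2: it does not, and $J>\log^3d$.** Every inner vertex has $\tau_i\le2\zeta$, so its parent is a vertex. Let $h=\lfloor(\log^3d)/4\rfloor$.

Suppose at least half the inner vertices satisfy $|y_i-p_i|\ge\rho/10$. Every parent cycle has length at least two, so we can select $h$ of these vertices containing no cycle. By Fact 4(c), each selected vertex has integral at most
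$$d\log d\cdot\exp\!\Big(-\frac d{3200\log d}\Big).$$
Use (1) for all other vertices. There are at most $K^{2h}$ choices of selected vertices and parents. The total is $\exp(O(d)-\Omega(d\log^2d))\le1$.

Otherwise, at least $h$ inner vertices satisfy $|y_i-p_i|<\rho/10$. Their parents are distinct. Each such parent $x_j$ is within $\rho/10$ of some $y_i$ with $i\ne j$, and hence $|x_j-y_j|\ge\rho$. The bound (1) for $x_j$ integrates over this region to at most $K10^{-d}$. The total is at most $L^K(K^210^{-d})^h\le1$.

**Case 3: the background avoids $B(0,3\zeta)$, and $J\le\log^3d$.** Apply the Mecke formula again to the distinct background parents, indexing each by its lowest-numbered child. Put $u_i=|x_i-p_i|^d$.

We first use the fact that each ball $B(x_i,\tau_i)$ contains only $t$ real points. Consider these balls in decreasing order of radius, and keep a ball if its center is in no ball already kept. Each kept ball contains at most $t$ centers, so the measures of the kept balls sum to at least $\sum_iu_i/t$. By Fact 4(b), two kept balls overlap in at most an $e^{-d/8}$ fraction of the larger one. The union therefore has measure $v\ge\sum_iu_i/2t$.

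The remaining background has at most $tK$ points in this union. For a Poisson variable $P$ with mean $v$,
$$\Pr[P\le tK]\le2^{tK}\,\mathbb E2^{-P}\le2^{tK}\prod_ie^{-u_i/4t}.$$

Divide the vertices into four types. We retain the factor $e^{-u_i/4t}$ only for the first type.

(a) *The lowest-numbered child of a background parent.* Integrating over the child and parent together gives at most $\int_0^\infty e^{-u/4t}\,du=4t$.

(b) *Any other vertex whose parent is outside $B(0,\zeta)$.* Here $|y_i-p_i|\ge\zeta/2$. By Fact 4(c), the integral is $d^{-\omega(1)}$. There are at most $2K$ choices of parent.

(c) *A vertex with an inner parent and $|y_i-p_i|^2\ge(1+b^2/3)\rho^2$.* By Fact 4(c), the integral is at most $d^{7/8-b^2/24+o(1)}$. There are at most $J$ choices of parent.

(d) *Any other vertex with an inner parent.* Use (1). There are again at most $J$ choices of parent.

At most $16J/b^2$ vertices have type (d). Indeed, let $p$ be an inner vertex, so that $|p|>b\rho$. All but at most $16/b^2$ indices satisfy $\langle p,e_i\rangle\le b|p|/4$. For those indices,
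$$|p-\rho e_i|^2\ge\rho^2+|p|^2/2\ge(1+b^2/2)\rho^2.$$
This implies the inequality in (c), since $|y_i-\rho e_i|\le d^{-2}$.

It remains to break the parent cycles. A cycle containing an inner vertex also contains a vertex of type (c) or (d), and we use (1) for one such vertex. This costs at most $L^J$ in all. Any other cycle consists of at least two vertices of type (b). We use (1) for one of them, and the cycle still contributes $d^{-\omega(1)}$ per vertex.

There are at most $8^K$ choices of inner set and types. Case 3 therefore contributes at most
$$2^{O(K)}L^{O(\log^3d)}\Big(\log^3d\cdot d^{7/8-b^2/24+o(1)}\Big)^K=d^{K(7/8-b^2/24+o(1))}.$$
Since $8\delta=b^2/25<b^2/24$, the three cases together prove the lemma. □

### C.4 Proof of Theorem 2

Let $a_2=4\lambda$ and
$$m=\left\lceil V^{-1}d^{-K(7/8-7\delta)}\right\rceil\le e^{3\lambda d^2}.$$
A cubic grid of spacing 21 supplies at least $n/d^d\ge m$ sites whose balls of radius 10 are disjoint and lie inside the torus or cube. The isolator examines $m$ of these sites and outputs the first that shows the pattern, or an arbitrary point if there is none. This takes time polynomial in $n$.

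The $m$ balls occupy a fraction $p=m10^d/n\le e^{-2d}$ of the space. The total variation distance between $\mathrm{Bin}(n,p)$ and $\mathrm{Poisson}(np)$ is at most $p$ [1]. We may therefore couple the real points in these balls with a unit-intensity Poisson process, with failure probability at most $e^{-2d}$.

The events of Lemma 12 are independent across sites. By (9), the probability that none occurs is at most $\exp(-d^{\delta K})\le\exp(-e^{2d})$. By Lemma 13, some site is misleading with probability at most $2d^{-\delta K}\le2e^{-2d}$. Some site fails to be tame with probability at most $me^{-U/4}$.

These failure probabilities sum to less than $e^{-d}$. Outside them, the isolator finds a tame site that shows the pattern and is not misleading. That site $c$-isolates a real point. □
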